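# Can the reweighted trial be beaten everywhere? Finite sample admissibility of IPSW estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Propensity of Sampling Weighting (IPSW) transports the result of a randomized trial to a target population. With categorical covariates it comes in five versions, according to which probabilities are known and which are estimated. Their limiting variances have been compared. We ask which versions are *admissible* at a fixed sample size, and answer for all five in a 1:1 trial with Gaussian outcomes, $k$ strata and at least $2k+3$ patients. The oracle version is admissible exactly when the trial population follows the Neyman allocation. The semi-oracle version is admissible if nothing is known about overlap, but with three or more strata any known bound on the weights makes it inadmissible. The usual IPSW is admissible for every $k$, unless $k\ge2$ and the target probabilities have a known positive lower bound. The two versions that also estimate the treatment probability are inadmissible as soon as $k\ge2$, although they are asymptotically the best. For them, an explicit correction keeps the same bias and lowers the variance at every parameter value.

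*Keywords:* Admissibility; Ancillarity paradox; External validity; IPSW; Post-stratification.

## 1 Introduction

**Motivation.** When a trial does not resemble the population to be treated, one can reweight its strata. Colnet, Josse, Varoquaux and Scornet (2022) computed the finite sample bias and variance of this procedure. They showed that estimating the trial's stratum probabilities gives a smaller limiting variance than using the true ones. Estimating the treatment probability within each stratum lowers it further.

These rankings fix the outcome distribution and let the trial grow. An analyst is in the opposite position, since the trial size is fixed and the outcome distribution is unknown. Is there another estimator that is never worse than a given version of IPSW, and sometimes better? We show that the answer does not follow the asymptotic ranking. It can also be reversed by an arbitrarily small amount of knowledge about overlap.

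**Outline.** Section 2 gives a toy example and reviews related work. Section 3 defines the model and the estimators. Section 4 states the results, and Section 5 discusses them. All proofs are in the appendix.

## 2 Problem setting

### 2.1 Toy example

Take $k\ge3$ equally weighted strata of four patients, with noise variance $\sigma^2$. Suppose that randomization has split each stratum three to one, in one direction or the other. The difference between the two arm means then has variance $4\sigma^2/3$, against $\sigma^2$ for an even split.

The *sum* of the two arm means has correlation $\pm1/2$ with their difference. If its expectation were known, regressing it out would bring the variance back to $\sigma^2$. These $k$ expectations are unknown, but they can be estimated jointly. The signs of the correlations are independent coin flips, so the estimation errors enter the risk through their sum of squares. Under this loss, James–Stein shrinkage always helps.

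Proposition 1 below implements the idea. The variance decreases whatever the means are. When the sums are centered at zero, it decreases by the fraction $(k-2)/(4k+4)$, which is 21% for $k=20$.

### 2.2 Related work

**Theoretical results on reweighting.** The asymptotic advantage of estimated weights is classical (Robins, Mark and Newey, 1992; Hirano, Imbens and Ridder, 2003). Finite sample variances with discrete covariates are studied by Miratrix, Sekhon and Yu (2013), Colnet et al. (2022), and Herren and Hahn (2023). The last paper gives cases in which knowing the true propensity helps. Ma, Zhu, Jiao and Wainwright (2021) obtain minimax rates in the analogous bandit problem. These results do not decide admissibility.

Admissibility of the Horvitz–Thompson estimator has mostly been studied with fixed outcomes and a known design (Godambe and Joshi, 1965). In that framework, Karwa and Airoldi (2023) find it inadmissible under Bernoulli assignment, and find the difference in means admissible. Here the outcomes are random and the two covariate distributions may be unknown.

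**Link with the ancillarity paradox.** The closest work is Brown (1990). He showed that a conditionally admissible estimator of one real parameter can become inadmissible once the risk is averaged over a random design. His main example is the intercept of a regression whose covariates have known mean. He (1990) gives a multinomial version. The inadmissibility parts of Theorems 2 and 4 rest on Brown's mechanism.

Domination under several weighted losses at once was studied by Brown (1975) and Shinozaki (1980). Lemma 2 is a statement of that kind; we prove it directly and claim novelty only for its use. Our admissibility proofs start from Blyth (1951) and from the stepwise Bayes treatment of multinomial data (Brown, 1981).

**Contributions.** To our knowledge, this is the first admissibility classification for IPSW. Three features separate it from Brown's setting.

- The law of the stratum counts is unknown. We show that the paradox survives any bounded uncertainty about this law, and disappears under unbounded uncertainty (Theorem 2).
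- The target counts are not ancillary, because their law enters the estimand. We show that this cancels the Stein effect in every dimension (Theorem 3). The proof uses priors in which the target population depends on the treatment effects.
- Strata may be empty, which creates unbounded conditional biases. Our correction in Theorem 4 has mean zero and does not interact with them.

## 3 Notations and assumptions

### 3.1 Notations

There are $k$ strata. The trial and target probabilities are the positive vectors $p=(p_x)$ and $q=(q_x)$. The trial consists of $n$ independent observations $(X_i,A_i,Y_i)$. It has $N_x$ patients in stratum $x$, of whom $N_{xa}$ are in arm $a\in\{0,1\}$. A pair $(x,a)$ is a *cell*.

An independent target sample gives counts $M\sim\mathrm{Multinomial}(m,q)$, and we put $\hat q=M/m$. We write $p^N=\prod_xp_x^{N_x}$, and likewise $q^M$.

### 3.2 Assumptions

**Assumption 1 (Trial).** $X_i\sim p$, and $A_i$ is an independent Bernoulli variable with parameter $\pi=1/2$. Given $X_i=x$ and $A_i=a$, the outcome is $\mathcal N(\mu_{xa},\sigma_x^2)$. The $\sigma_x>0$ are known, and $\mu\in\mathbb R^{2k}$ is unknown.

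A 1:1 trial with stratum-dependent Gaussian noise is also the setting of the semi-synthetic study in Colnet et al. (2022).

**Assumption 2 (Transportability).** The conditional effects $t_x=\mu_{x1}-\mu_{x0}$ are the same in both populations. The estimand is $\tau=q\cdot t$.

**Assumption 3 (Knowledge of overlap).** When $p$ is unknown, it ranges over $\{\min_xp_x>a_R\}$. When $q$ is unknown, it ranges over $\{\min_xq_x>a_T\}$. The *floors* $a_R,a_T\in[0,1/k)$ are known.

A floor of zero means that only positivity is assumed.

### 3.3 Estimators

Let $\bar Z_x$ be the mean of $Z_i=2(2A_i-1)Y_i$ in stratum $x$. Let $\bar Y_{xa}$ be the mean outcome in cell $(x,a)$, and put $D_x=\bar Y_{x1}-\bar Y_{x0}$. An empty mean is zero.

**Definition 1 (The five versions of IPSW; Colnet et al., 2022).** The completely oracle, semi-oracle and estimated IPSW are
$$\hat\tau^{o}=\sum_x\frac{q_xN_x}{np_x}\bar Z_x,\qquad \hat\tau^{so}=\sum_xq_x\bar Z_x,\qquad \hat\tau^{e}=\sum_x\hat q_x\bar Z_x .$$
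Estimating $\pi$ in each stratum gives
$$\hat\tau^{so}_{\hat\pi}=\sum_xq_xD_x,\qquad \hat\tau^{e}_{\hat\pi}=\sum_x\hat q_xD_x .$$

Each version is judged in its own model. Both $p$ and $q$ are known for $\hat\tau^o$, only $q$ is known for the semi-oracle versions, and neither is known for the estimated versions.

**Definition 2 (Admissibility).** Let $R(\delta)=\mathbb E(\delta-\tau)^2$. An estimator $\delta$ *dominates* $\delta_0$ if $R(\delta)\le R(\delta_0)$ at all parameter values, with strict inequality at one of them. An estimator is *admissible* if no estimator dominates it.

## 4 Theoretical results

For $n\ge2k+3$ and $m\ge2$, Theorems 1–4 give the following classification. In each inadmissible case, the estimator we construct has strictly smaller risk at *every* parameter value.

| Estimator | Admissible if and only if |
|---|---|
| $\hat\tau^{o}$ | $p_x\propto q_x\sigma_x$ |
| $\hat\tau^{so}$ | $a_R=0$ or $k\le2$ |
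| $\hat\tau^{e}$ | $a_T=0$ or $k=1$ |
| $\hat\tau^{so}_{\hat\pi}$ and $\hat\tau^{e}_{\hat\pi}$ | $k=1$ |

### 4.1 The completely oracle IPSW

**Theorem 1.** *If $p_x\propto q_x\sigma_x$, then $\hat\tau^o$ is admissible for every $n$. Otherwise there are estimators $\delta_n$, linear in the outcomes, such that for every $\mu$,*
$$R(\delta_n)<R(\hat\tau^o)\ \text{ for all } n\ge3,\qquad \lim_{n\to\infty}nR(\delta_n)=4\sum_x\frac{q_x^2\sigma_x^2}{p_x}.$$

The proof is in Appendix A.2. The limit is the limiting variance of $\hat\tau^{so}_{\hat\pi}$. Thus the whole asymptotic gain of estimated weights can be had without ever losing to the true weights, except under the Neyman allocation.

### 4.2 The semi-oracle IPSW

**Theorem 2.** *If $a_R=0$ or $k\le2$, then $\hat\tau^{so}$ is admissible for every $n$. If $a_R>0$, $k\ge3$ and $n\ge k+4$, it is inadmissible.*

The proof is in Appendix A.3. Since $q$ is known, any finite bound on the weights $q_x/p_x$ supplies a positive floor. A single estimator then improves on $\hat\tau^{so}$ for all trial populations that obey the bound.

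### 4.3 The estimated IPSW

**Theorem 3.** *Let $a_R$ be arbitrary. If $a_T=0$ or $k=1$, then $\hat\tau^e$ is admissible for all $n,m\ge1$. If $a_T>0$, $k\ge2$ and $n\ge2k$, it is inadmissible.*

The proof is in Appendix A.4. One might expect the first statement to fail. The weights $\hat q$ are random, and random weights are the source of Brown's paradox. Yet for $a_R>0=a_T$ and $k\ge3$, the semi-oracle estimator can be improved and the estimated one cannot.

The reason is the error $(\hat q-q)\cdot t$, which grows with the heterogeneity of the effects. In the proof, a small tilt of the prior on $(p,q)$ uses this error to cancel any gain from shrinkage. The cancellation fails only near the line of constant effects, and a line is too thin to carry a Stein effect.

### 4.4 Estimating the probability of treatment

**Theorem 4.** *If $k=1$, then $\hat\tau^{so}_{\hat\pi}=\hat\tau^e_{\hat\pi}$ is admissible for every $n$. Let $k\ge2$, $n\ge7$ and $m\ge2$. For each of these two estimators there is another with the same expectation and strictly smaller variance, for all $\mu,p,q$. Its construction uses neither floor.*

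The proof is in Appendix A.5. One binary covariate and seven patients are therefore enough.

With more strata there is a simple formula, which also allows an unknown common variance. Let $I$ be the set of strata with $\hat q_x>0$ whose two arms are nonempty and of unequal sizes. Put $r=|I|$ and
$$\xi_x=\frac{\bar Y_{x1}+\bar Y_{x0}}{\hat q_x\,(1/N_{x1}-1/N_{x0})},\qquad x\in I .$$
Let $\mathrm{SS}$ be the within-cell sum of squares, with $\nu$ degrees of freedom.

**Proposition 1.** *Suppose that $\sigma_x=\sigma$ for all $x$, with $\sigma$ unknown. Define*
$$\tilde\tau=\hat\tau^e_{\hat\pi}-\mathbf 1_{r\ge3}\,(r-2)\,\frac{\mathrm{SS}}{\nu+2}\,\frac{\sum_{x\in I}\xi_x}{\sum_{x\in I}\xi_x^2}.$$
*For all $n,m,\mu,\sigma,p,q$, we have $\mathbb E\tilde\tau=\mathbb E\hat\tau^e_{\hat\pi}$ and*
$$\operatorname{Var}\tilde\tau=\operatorname{Var}\hat\tau^e_{\hat\pi}-\sigma^4\,\mathbb E\left[\mathbf 1_{r\ge3}\,\frac{\nu}{\nu+2}\,\frac{(r-2)^2}{\sum_{x\in I}\xi_x^2}\right].$$

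The proof is in Appendix A.6, where the identity is obtained conditionally on the unordered arm sizes. In the toy example with centered sums, $r=k$, $\nu=2k$ and $\xi_x\sim\mathcal N(0,3k^2\sigma^2)$. This gives the fraction announced in Section 2.1.

## 5 Conclusion and future work

**Which estimator to use?** Admissibility alone is not a reason to choose an estimator, and estimating $\pi$ remains preferable in large trials. Our results show that one need not stop there. Under a common Gaussian noise level, $\tilde\tau$ is never worse, and it can be noticeably better when strata are small. The improvements in Theorems 2 and 3 serve to settle the classification, and may be numerically tiny.

**Beyond the model.** The admissibility proofs show that any competitor that is never worse agrees with the estimator almost everywhere. These statements therefore hold in every larger model whose outcomes have densities, including models with unknown variances. The improvements in Theorems 1 and 3 are linear, so they hold for any noise laws with the stated variances. The proof of Theorem 4 applies to any known $\pi$ and known arm-specific variances.

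**Future work.** We have not classified the sample sizes below the stated thresholds, nor $\hat\tau^{so}$ and $\hat\tau^e$ under unequal randomization. Binary outcomes would need different methods.

# APPENDIX

## A Main proofs

### A.1 Common tools

Write $\delta_0$ for the estimator under study and $\delta=\delta_0+g$ for a competitor. Then
$$R(\delta)-R(\delta_0)=2\,\mathbb E[g(\delta_0-\tau)]+\mathbb Eg^2.\tag{1}$$
We call $(X_i,A_i)_{i\le n}$ the *labels*.

We use Gaussian integration by parts (Stein, 1981). Let $(U,W)$ be jointly Gaussian, with $W$ nondegenerate and $v=\operatorname{Cov}(W,U)$. Then $\mathbb E[(U-\mathbb EU)\gamma(W)]$ is the derivative of $\mathbb E\gamma(W)$ with respect to the mean of $W$, in direction $v$. It equals $\mathbb E[v\cdot\nabla\gamma(W)]$ if $\gamma$ is absolutely continuous on almost every line of direction $v$, with integrable derivative.

**Reduction for the admissibility proofs.** All laws in the model are mutually absolutely continuous. It is therefore enough to show, in some submodel, that $R(\delta)\le R(\delta_0)$ throughout the submodel forces $\delta=\delta_0$ almost surely.

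We may take $\delta$ to be a function of a sufficient statistic that determines $\delta_0$. Indeed, its Rao–Blackwellization $\bar\delta$ satisfies $R(\delta)=R(\bar\delta)+\mathbb E(\delta-\bar\delta)^2$. Hence $\bar\delta=\delta_0$ implies $\delta=\delta_0$.

For $\hat\tau^{so}$ and $\hat\tau^e$ we use the submodel $\mu_{x1}=-\mu_{x0}=t_x/2$. Given the labels, $Z_i\sim\mathcal N(t_{X_i},4\sigma_{X_i}^2)$. So $(J,\bar Z)$ is sufficient, where $J=N$ for $\hat\tau^{so}$ and $J=(N,M)$ for $\hat\tau^e$. Put
$$G_J(t)=\mathbb E[g\mid J],\quad e_J(t)=\mathbb E[g^2\mid J],\quad b_J=\mathbb E[\delta_0\mid J]-\tau,\quad v_J=\operatorname{Cov}(\bar Z,\delta_0\mid J).$$
By (1), the inequality $R(\delta)\le R(\delta_0)$ reads
$$\sum_J\mathbb P(J)\,\big[\,2v_J\cdot\nabla G_J+2b_JG_J+e_J\,\big]\le0.\tag{2}$$

We will use the following facts.

- The vector $v_J$ is constant. The functions $G_J$ and $e_J$ do not depend on the unknown probabilities, nor on $t_x$ when stratum $x$ is empty.
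- $G_J$ is smooth. Cauchy–Schwarz gives $G_J^2\le e_J$ and $|\nabla G_J|^2\le Ce_J$.
- $e_J\le C(1+|t|^2)$. This follows from $\mathbb Eg^2\le4R(\delta_0)$ at one fixed $(p,q)$.
- If $e_J$ vanishes at one point, then $g=0$ almost surely given $J$.

**Lemma 1.** *Suppose that (2) holds on $\mathbb R^d$, $d\le2$, with fixed probabilities $\mathbb P(J)>0$. Suppose that each $b_J$ is a linear function of coordinates on which $G_J$ does not depend. Then $g=0$ almost surely.*

*Proof.* Let $\eta(t)=\min\{1,(\log(T/|t|))_+/\log T\}$. Since $d\le2$, we have $\int|\nabla\eta|^2\to0$ as $T\to\infty$. Integrate (2) against $\eta^2$. The terms $b_JG_J$ integrate to zero by oddness. Integration by parts gives
$$\sum_J\mathbb P(J)\int e_J\eta^2\le4\sum_J\mathbb P(J)\,|v_J|\int\sqrt{e_J}\;\eta\,|\nabla\eta| .$$
By Cauchy–Schwarz, the left side is at most $C\int|\nabla\eta|^2$. Since $\eta=1$ on the unit ball, each $e_J$ vanishes almost everywhere on that ball. ∎

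### A.2 Proof of Theorem 1

Let $c_i$ be the cell of patient $i$. A cell $c=(x,a)$ has probability $\rho_c=p_x/2$. Put $U_i=Z_i\,q_{X_i}/p_{X_i}$, so that $\hat\tau^o=\bar U$.

In cell $c$, write $\tau+\theta_c$ for the mean of $U_i$. Its variance is $s_c^2=4\sigma_x^2q_x^2/p_x^2$. We have $\sum\rho_c\theta_c=0$. With $V=\sum\rho_c\theta_c^2$ and $S=\sum\rho_cs_c^2$,
$$R(\hat\tau^o)=(V+S)/n .$$
The condition $p_x\propto q_x\sigma_x$ says that $s_c$ is constant.

**Admissibility.** Let $s_c=s$ for all $c$, and consider the submodel $\theta=0$, $\tau\in\mathbb R$. The $U_i$ are then independent $\mathcal N(\tau,s^2)$ variables, independent of the labels. So $\bar U$ is sufficient, and Lemma 1 applies with $d=1$.

**Domination for every $n\ge3$.** Suppose that $s_c$ is not constant. Let $s_*=\max_cs_c$ and $\kappa=\operatorname{Var}(s^2_{c_1})/s_*^2>0$. Define $g=(\phi_1+\phi_2)(U_1-U_2)$, where
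$$\phi_1=1-\frac{\mathbf 1_{c_3=c_1}}{\rho_{c_1}},\qquad \phi_2=-\frac{s_{c_1}^2-s_{c_2}^2}{4s_*^2}.$$
Conditioning on $c_1,c_2,c_3$ gives
$$n\,\mathbb E[g(\bar U-\tau)]=\mathbb E\Big[(\phi_1+\phi_2)\big\{s_{c_1}^2-s_{c_2}^2+\theta_{c_1}^2-\theta_{c_2}^2+(\theta_{c_1}-\theta_{c_2})\theta_{c_3}\big\}\Big].$$

Given $(c_1,c_2)$, the variable $\phi_1$ has mean zero and $\phi_1\theta_{c_3}$ has mean $-\theta_{c_1}$. Hence $\phi_1$ contributes $-V$. Since $|\phi_2|\le1/4$ and $\phi_2$ does not involve $c_3$, it contributes at most $-\kappa/2+V/2$. Therefore
$$\mathbb E[g(\bar U-\tau)]\le-\frac{V+\kappa}{2n},\qquad \mathbb Eg^2\le2\|\phi_1+\phi_2\|_\infty^2\,(V+s_*^2).$$
By (1), $R(\bar U+\varepsilon g)<R(\bar U)$ for some $\varepsilon>0$ that does not depend on $\mu$.

**The limiting risk.** Let $H=(\sum\rho_c/s_c^2)^{-1}$, so that $H<S$. Put $w_c=H\rho_c/s_c^2$ and $\varepsilon=n^{-2/3}$. If all cells are nonempty, define
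$$\delta_n'=\sum_c\{(1-\varepsilon)\rho_c+\varepsilon w_c\}\,\bar U_c,$$
where $\bar U_c$ is the cell mean. Otherwise put $\delta_n'=\bar U$.

The second case has exponentially small probability. The squared conditional bias is $O(\varepsilon^2)V$ in the first case and $O(1)V$ in the second. Also $\mathbb E[N_c^{-1};N_c>0]=(n\rho_c)^{-1}+O(n^{-2})$. Hence, uniformly in $\mu$,
$$R(\delta_n')=\frac{S-(2\varepsilon-\varepsilon^2)(S-H)}n+O(n^{-2})+O(n^{-4/3})\,V .$$
This is smaller than $(V+S)/n$ for all $\mu$ once $n\ge n_0(p,q,\sigma)$. Moreover $nR(\delta_n')\to S=4\sum q_x^2\sigma_x^2/p_x$. Take $\delta_n=\delta_n'$ for $n\ge n_0$, and the previous estimator for $3\le n<n_0$. ∎

### A.3 Proof of Theorem 2

**Admissibility when $k\le2$.** Fix any allowed $p$. We have $b_N=-\sum_{x:N_x=0}q_xt_x$, so Lemma 1 applies.

**Admissibility when $a_R=0$.** Suppose that the set $\mathcal N=\{N:e_N\not\equiv0\}$ is nonempty. Put $w_x=(n+1)^x$. The numbers $N\cdot w$ are distinct, so one element $N^*\in\mathcal N$ minimizes them.

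Take $p_x\propto\varepsilon^{w_x}$, divide (2) by $\mathbb P(N^*)$, and let $\varepsilon\to0$ at fixed $t$. Only the term $N^*$ survives, so this term is nonpositive for every $t$. On the line $\mathbb Rv_{N^*}$ we have $b_{N^*}=0$, because $v_{N^*}$ vanishes on the empty strata. Lemma 1 on this line gives $e_{N^*}\equiv0$, a contradiction.

For inadmissibility we need a shrinkage field that tolerates unknown weights.

**Lemma 2.** *For every $\kappa\ge1$ there are bounded functions $\gamma_1,\gamma_2,\gamma_3$ on $\mathbb R^3$, with $\gamma_i$ Lipschitz in the $i$th coordinate, such that almost everywhere*
$$\sum_{i=1}^3c_i\,(2\partial_i\gamma_i+\gamma_i^2)<0\qquad\text{for all }c\in[1,\kappa]^3 .$$

*Proof.* Put $\beta=3\kappa$, $L=(2\beta)^3$ and $\varepsilon=1/(2L)$. Let $Q_0$ be the centered unit cube. Obtain $Q_{j+1}$ by stretching $Q_j$ by the factor $L$ along coordinate $i(j)=1+(j\bmod3)$. Let $u_j=L^{-j}\mathbf 1_{Q_j}$ be the uniform density on $Q_j$.

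Let $\Gamma_j$ be the primitive of $u_{j+1}-u_j$ along coordinate $i(j)$, starting from $-\infty$. Perpendicular to this coordinate, the two boxes have the same cross-section, of area $L^{j-\lfloor j/3\rfloor}\ge L^{2j/3}$. Hence $\Gamma_j$ vanishes outside $Q_{j+1}$, and
$$|\Gamma_j|\le L^{-2j/3},\qquad \Gamma_j^2\le L^{1-j/3}u_{j+1}.$$

Define $\gamma_i=\varepsilon\sum_{j:\,i(j)=i}\beta^j\Gamma_j$. This series and the series of its $i$th derivatives converge uniformly. Cauchy–Schwarz with weights $2^{-j-1}$ gives
$$\gamma_i^2\le\varepsilon^2\sum_{j:\,i(j)=i}2^{j+1}\beta^{2j}L^{1-j/3}u_{j+1}=\varepsilon\sum_{j:\,i(j)=i}\beta^ju_{j+1}.$$
Therefore
$$\sum_ic_i(2\partial_i\gamma_i+\gamma_i^2)\le\varepsilon\sum_{j\ge0}\beta^j(3\kappa\,u_{j+1}-2u_j)\le-\varepsilon\sum_{j\ge0}\beta^ju_j .$$
The boxes exhaust $\mathbb R^3$, so the right side is negative everywhere. ∎

**Inadmissibility.** For $i=1,2,3$, let $\mathcal E_i$ be the event that:

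- stratum $i$ has $n-k-1\ge3$ patients;
- the other two strata among $1,2,3$ have two patients each;
- each remaining stratum has one patient;
- both arms occur in each of the strata $1,2,3$.

These events are disjoint, and $\mathbb P(\mathcal E_i)/\mathbb P(\mathcal E_j)=(p_i/p_j)^{n-k-3}\le a_R^{-n}$.

For $x\le3$, let $W_x$ be the first treated outcome minus the first control outcome in stratum $x$. Given any labels in $\mathcal E_i$, the $W_x$ are independent $\mathcal N(t_x,2\sigma_x^2)$ variables, and
$$v_i:=\operatorname{Cov}(W,\hat\tau^{so}\mid\text{labels})=(4q_x\sigma_x^2/N_x)_{x\le3}.$$
Let $\mathsf V$ be the matrix with columns $v_1,v_2,v_3$. Up to a scaling of its rows, it equals $\mathbf 1\mathbf 1^\top-\alpha\,\mathrm{Id}$, with $\alpha=1-2/(n-k-1)\in(0,1)$. It is therefore invertible.

Apply Lemma 2 with $\kappa=a_R^{-n}$. Set $g=\gamma_i(\mathsf V^{-1}W)$ on $\mathcal E_i$, and $g=0$ elsewhere. For a nonempty stratum,
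$$\mathbb E[\bar Z_x\mid\text{labels}]=t_x+\frac{N_{x1}-N_{x0}}{N_x}(\mu_{x1}+\mu_{x0}).\tag{3}$$
Swapping all treatments changes the sign of the last term. It preserves the law of the labels, the event $\mathcal E_i$ and the conditional law of $W$. The conditional bias thus contributes nothing to (1), and
$$R(\hat\tau^{so}+g)-R(\hat\tau^{so})=\mathbb E\Big[\sum_i\mathbb P(\mathcal E_i)\,(2\partial_i\gamma_i+\gamma_i^2)(\mathsf V^{-1}W)\Big]<0,$$
where $W$ has the Gaussian law above. ∎

### A.4 Proof of Theorem 3

If $k=1$, then $\hat\tau^e=\hat\tau^o$ and Theorem 1 applies. Let $k\ge2$. We first prove admissibility when $a_T=0$, in four steps. Suppose that (2) holds and that some $e_{N,M}$ is not identically zero.

**Step 1: restriction to a face.** Consider the vectors $M$ for which some $e_{N,M}\not\equiv0$. Among their supports choose a minimal one, $F$, and let $d=|F|$.

The left side of (2) is a polynomial in $q$, so (2) also holds when $q$ has support $F$. For such $q$, minimality shows that only pairs $J=(N,M)$ with $\operatorname{supp}M=F$ contribute. From now on $J$ ranges over these pairs. Their vectors $v_J$ are supported on $F$, so we may set $t_x=0$ outside $F$ and regard $t$ as a point of $\mathbb R^F$. With constants $c_J>0$,
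$$\mathbb P(J)=c_J\,p^Nq^M,\qquad b_J=\ell_J(t)-q\cdot t,\qquad \ell_J(t)=\sum_{x\in F:\,N_x>0}\hat q_xt_x .$$

Let $\Pi$ be the product of Lebesgue measure on the allowed set of $p$ and the measure $dq/\prod_{x\in F}q_x$ on the face. The second factor is a point mass if $d=1$. For a function $f(p,q,t)$ bounded in $(p,q)$, define
$$\mathcal A_Jf(t)=\int f\,p^Nq^M\,d\Pi,\qquad \mathcal B_Jf(t)=\int f\,b_J\,p^Nq^M\,d\Pi .$$
These integrals are finite because $M_x\ge1$ on $F$.

Suppose that $f\ge0$ is smooth in $t$, and that $f$ and $\nabla_tf$ decay exponentially, uniformly in $(p,q)$. Integrating (2) against $f$, and then by parts in $t$, gives
$$\sum_Jc_J\int e_J\,\mathcal A_Jf\,dt\le2\sum_Jc_J\int G_J\,\big(v_J\cdot\nabla\mathcal A_Jf-\mathcal B_Jf\big)\,dt .\tag{4}$$
We will choose $f$ so that the two terms on the right almost cancel.

**Step 2: inverting $\mathcal B$.** Let $|t|_\perp$ be the distance from $t$ to the constant vectors of $\mathbb R^F$. We claim that on $\{|t|_\perp>0\}$ there are functions $\psi_J(p,q,t)$ such that
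$$\mathcal B_{J'}\psi_J=\mathbf 1_{J=J'},\qquad \sup_{p,q}|\partial_t^\alpha\psi_J|\le C_\alpha|t|_\perp^{-1-|\alpha|}\quad\text{for every multi-index }\alpha.\tag{5}$$

Fix $N$. On the face, $b_Jq^M$ equals the homogeneous polynomial
$$\varphi_M(q)=\sum_{x\in F}\big(\ell_J(t)-t_x\big)\,q_x\,q^M .$$
There are two cases.

- If no stratum of $F$ is empty and $t$ is not constant, then $\ell_J(t)<\max_xt_x$ for every $M$.
- If some stratum of $F$ is empty and $t\ne0$, then $|\ell_J(t)|<\max_x|t_x|$ for every $M$.

In both cases there is one index $x$ such that $\ell_J(t)\ne t_x$ for all $M$. In a lexicographic order with $q_x$ first, the leading monomial of $\varphi_M$ is $q_xq^M$. These monomials are distinct, so the $\varphi_M$ are linearly independent.

Their Gram matrix in $L^2(dq/\prod q_x)$ is therefore invertible, and its inverse yields a dual basis $\varphi_M^*$ of their span. Each $\varphi^*_M$ is a polynomial in $q$ whose coefficients are smooth and homogeneous of degree $-1$ in $t$. In the first case, the coefficients depend only on $t$ modulo constants. In the second, they are smooth on $\{t\ne0\}$, and $|t|\ge|t|_\perp$. Homogeneity gives the bound in (5) in both cases.

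The allowed set of $p$ is open in the simplex. The monomials $p^N$ are thus linearly independent on it, and have a polynomial dual basis $\omega_N(p)$. The functions $\psi_J=\omega_N\varphi_M^*$ satisfy (5).

**Step 3: the prior.** Let $T$ be large, and put $\lambda=T^{1/d}$ and $K=d^2$. Constants below do not depend on $T$. Take a smooth function $\chi(t)\in[0,1]$ that vanishes for $|t|_\perp\le\lambda$, equals one for $|t|_\perp\ge2\lambda$, and satisfies $|\partial^\alpha\chi|\le C_\alpha\lambda^{-|\alpha|}$. Define
$$f_0=h(t)=e^{-\sqrt{1+|t|^2/T^2}},\qquad f_{j+1}=\chi\sum_J\psi_J\;v_J\cdot\nabla\mathcal A_Jf_j,\qquad f=\sum_{j=0}^Kf_j .$$

We have $|\partial^\alpha h|\le C_\alpha T^{-|\alpha|}h$ and $1\le\lambda\le T$. By (5), the Leibniz rule and induction on $j$,
$$\sup_{p,q}|\partial_t^\alpha f_j|\le C_{j,\alpha}\,h\,T^{-1}\lambda^{1-2j-|\alpha|}\qquad\text{whenever }j+|\alpha|\ge1.\tag{6}$$
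In particular $f\ge h/2$ for large $T$. So (4) applies, and $\mathcal A_Jf\ge ch$ for some $c>0$.

The measure $q^Mdq/\prod q_x$ is a multiple of the Dirichlet law with parameter $M$, whose mean is $\hat q$. Hence $\mathcal B_Jf_0$ is a constant multiple of
$$h(t)\sum_{x\in F:\,N_x=0}\hat q_xt_x .$$
The function $G_J$ does not depend on the coordinates in this sum, and $h$ is even in each of them. Thus $\int G_J\,\mathcal B_Jf_0\,dt=0$.

By (5), $\mathcal B_Jf_{j+1}=\chi\,v_J\cdot\nabla\mathcal A_Jf_j$. The bracket in (4) may therefore be replaced by
$$r_J=(1-\chi)\sum_{j<K}v_J\cdot\nabla\mathcal A_Jf_j+v_J\cdot\nabla\mathcal A_Jf_K .$$
By (6),
$$|r_J|\le C\,h\,T^{-1}\big(\mathbf 1_{|t|_\perp\le2\lambda}+\lambda^{-2K}\big).$$

**Step 4: conclusion.** The integral of $h$ is $O(T\lambda^{d-1})$ over the tube $\{|t|_\perp\le2\lambda\}$, and $O(T^d)$ over $\mathbb R^F$. Also $\int e_Jh<\infty$, because $e_J$ grows at most quadratically. Using $G_J^2\le e_J$ and Cauchy–Schwarz in (4), we obtain
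$$\sum_J\int e_Jh\le C\sum_J\int\frac{r_J^2}h\le CT^{-2}\big(T\lambda^{d-1}+T^d\lambda^{-4K}\big)\le CT^{-1/d}.$$
As $T\to\infty$, the function $h$ increases to $e^{-1}$. Hence every $e_J$ vanishes almost everywhere on $\mathbb R^F$, and so identically. This contradicts the choice of $F$ and proves admissibility.

**Inadmissibility when $a_T>0$.** Let $\mathcal E$ be the event that all $2k$ cells are nonempty. It has positive probability. On $\mathcal E$, put
$$v_x=\frac{4\sigma_x^2}{N_x},\qquad w_x=\frac{1/v_x}{\sum_y1/v_y},\qquad g=\sum_x(w_x-\hat q_x)D_x .$$
Put $g=0$ elsewhere.

Given the labels, $D_x$ has mean $t_x$ and $\operatorname{Cov}(D_x,\bar Z_x)=v_x$. The last term of (3) again cancels when treatments are swapped. Since $w_xv_x$ does not depend on $x$,
$$\sum_x(w_x-\hat q_x)\hat q_xv_x=-\sum_x(\hat q_x-w_x)^2v_x .$$
Write $V_q=\sum_xq_x(t_x-\tau)^2$. We obtain
$$\mathbb E[g(\hat\tau^e-\tau)\mid N,\mathcal E]=-\frac{V_q}m-\sum_xv_x\,\mathbb E[(\hat q_x-w_x)^2\mid N]\le-\frac1m\Big(V_q+\frac{4\sigma_1^2a_T^2}n\Big),$$
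where we used $\operatorname{Var}\hat q_1\ge a_T^2/m$.

Next, $|(w-\hat q)\cdot t|\le\max t-\min t\le(2V_q/a_T)^{1/2}$. Hence $\mathbb E[g^2\mid N,\mathcal E]\le C(V_q+1)$, with $C$ depending only on $a_T$ and the $\sigma_x$. By (1), $R(\hat\tau^e+\varepsilon g)<R(\hat\tau^e)$ for some $\varepsilon>0$ that does not depend on $\mu,p,q$. ∎

### A.5 Proof of Theorem 4

**One stratum.** The estimator is $\bar Y_{11}-\bar Y_{10}$. The arm sizes $J=(N_{11},N_{10})$ and the two arm means are sufficient. Inequality (2) holds with $(\mu_{11},\mu_{10})\in\mathbb R^2$ in place of $t$. The bias $b_J$ is zero unless an arm is empty, in which case it is that arm's mean up to sign. Lemma 1 applies.

**At least two strata.** We treat $\delta_0=\hat\tau^e_{\hat\pi}$. For the semi-oracle version, replace $\hat q$ by $q$.

Condition on $N$, on $M$ and on the set of empty cells, and call this information $\mathcal F$. Let $I'$ be the set of strata with both arms nonempty. Given $\mathcal F$, the counts $N_{x1}$ for $x\in I'$ are independent binomials conditioned to lie in $\{1,\dots,N_x-1\}$. Their law is known, and the conditional mean of $\delta_0$ does not depend on them.

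Let $W$ collect the first outcome in each cell of the strata in $I'$. Given $\mathcal F$, it is a nondegenerate Gaussian vector, independent of the labels. Given the labels and $M$, its covariance with $\delta_0$ is
$$v=\big(\hat q_x\sigma_x^2/N_{x1},\ -\hat q_x\sigma_x^2/N_{x0}\big)_{x\in I'} .$$
Let $\bar v$ and $\Lambda$ be the mean and covariance matrix of $v$ given $\mathcal F$. Both can be computed from the data. Let $r$ be the rank of $\Lambda$, and $\Lambda^+$ its pseudoinverse.

Put $g=0$ if $r\le2$. Otherwise put
$$g=(v-\bar v)\cdot\gamma(W),\qquad \gamma(w)=-(r-2)\frac{\Lambda^+w}{w^\top\Lambda^+w}.$$
This is the field of James and Stein (1961), adapted to a quadratic form as in Berger (1976). Since $r\ge3$, the variable $1/(W^\top\Lambda^+W)$ is integrable, which justifies the calculation below.

By independence, $\mathbb E[g\mid\mathcal F]=0$. Integrating by parts and then averaging over $v$ gives, on $\{r\ge3\}$,
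$$\mathbb E[2g(\delta_0-\tau)+g^2\mid\mathcal F]=\mathbb E\big[2\operatorname{tr}(\Lambda\nabla\gamma)+\gamma^\top\Lambda\gamma\mid\mathcal F\big]=-\mathbb E\Big[\frac{(r-2)^2}{W^\top\Lambda^+W}\,\Big|\,\mathcal F\Big]<0 .$$

It remains to show that $\mathbb P(r\ge3)>0$. With positive probability, $N_1=3$, $N_2=n-3\ge4$, $I'=\{1,2\}$ and $M_1,M_2>0$. The matrix $\Lambda$ is then block diagonal. Its first block has rank one. Its second block has rank two, because the points $(1/j,-1/(N_2-j))$ for $j=1,2,3$ lie on a hyperbola and so are not collinear. Hence $r=3$ on this event. ∎

### A.6 Proof of Proposition 1

Condition on $M$, on the unordered pairs $\{N_{x0},N_{x1}\}$, and on the ordered pairs for $x\notin I$. This fixes $I$, $r$, $\nu$ and the mean of $\hat\tau^e_{\hat\pi}$ given the counts. Suppose that $r\ge3$.

The signs $\epsilon_x$ of $1/N_{x1}-1/N_{x0}$, for $x\in I$, are independent and uniform. The law of $\bar Y_{x1}+\bar Y_{x0}$ does not depend on $\epsilon_x$. Thus $\xi_x=\epsilon_x\xi_x'$, where $\xi'$ is a nondegenerate Gaussian vector independent of the signs.

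The variable $\mathrm{SS}\sim\sigma^2\chi^2_\nu$ is independent of the signs and of all cell means. It satisfies
$$\mathbb E\frac{\mathrm{SS}}{\nu+2}=\frac{\nu\sigma^2}{\nu+2},\qquad \mathbb E\Big(\frac{\mathrm{SS}}{\nu+2}\Big)^2=\frac{\nu\sigma^4}{\nu+2}.$$

Put $g=\tilde\tau-\hat\tau^e_{\hat\pi}$ and $Q=\sum\xi_x^2$. Averaging over the signs turns $\sum\xi_x$ into $0$ and $(\sum\xi_x)^2$ into $Q$. Hence
$$\mathbb Eg=0,\qquad \mathbb Eg^2=(r-2)^2\frac{\nu\sigma^4}{\nu+2}\,\mathbb E\frac1Q .$$

Given the signs, $\operatorname{Cov}(\xi_x,\hat\tau^e_{\hat\pi})=\sigma^2$ for every $x\in I$. Integration by parts gives
$$\mathbb E[g(\hat\tau^e_{\hat\pi}-\tau)]=-(r-2)\frac{\nu\sigma^4}{\nu+2}\,\mathbb E\Big[\frac rQ-\frac{2(\sum\xi_x)^2}{Q^2}\Big]=-\mathbb Eg^2 .$$
Insert this in (1) and average over the conditioning. The two estimators have the same expectation, so the difference of their risks is the difference of their variances. ∎
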